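\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\oT}{\overline T}

\begin{document}

\title{Group Testing with Two Stages and a Few Extra Tests:\\ sharp asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ items is defective, independently, with probability
$p=N^{-\beta}$, $0<\beta<1$, and the defectives have to be identified with
certainty by noiseless group tests. M\'ezard and Toninelli proved that two-stage
algorithms need asymptotically at least $Np|\log p|/(\log 2)^2$ tests on
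average, which is $44\%$ more than the entropy. We determine, to leading order,
the optimal mean number of tests when the algorithm may also perform up to $b$
sequential tests in each run. For $\beta\le 1/2$ the two-stage constant
withstands $Np^2$ such tests, and no larger power of $N$. For $\beta>1/2$ it does
not withstand a single one: with $b=1$ the constant falls to the larger of
$1/(2\beta(\log 2)^2)$ and $1/\log 2$, so that one extra test reaches the entropy
exactly when $\beta\ge 1/(2\log 2)$. Budgets of order $\log N$ and larger budgets
are governed by two further explicit formulas. The lower bounds hold for all
pool designs and wherever the extra tests are placed. They are matched by
spatially coupled random pools which are decoded in $O(N|\log p|)$ operations.
\end{abstract}

\begin{IEEEkeywords}
Group testing, limited adaptivity, correlation inequalities, spatial coupling
\end{IEEEkeywords}

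\section{Introduction}

In {\sl Group Testing} one looks for the {\sl defective} members of a large
population by examining subsets of it, called {\sl pools}. The test of a pool is
positive if the pool contains a defective and negative otherwise. The subject
goes back to Dorfman's proposal for blood screening \cite{Dorfman}; its theory
and its applications are surveyed in \cite{AJS}. Throughout this paper the tests
are noiseless and the items are defective independently of each other with a
small probability $p$. The answer must be correct for every set of defectives,
and the cost of an algorithm is its mean number of tests.

This cost depends on how the tests are scheduled. A fully sequential algorithm
chooses each pool after seeing all earlier outcomes, and can approach the
entropy bound $Np|\log p|/\log 2$ by binary splitting \cite{Hwang}. In a
laboratory one prefers to run the tests in a few parallel batches, or
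{\sl stages}. One stage cannot give certainty with fewer than $N$ tests, whereas
two stages already come within a constant factor of the entropy when
$p=N^{-\beta}$ with $0<\beta<1$ \cite{Berger}. M\'ezard and Toninelli \cite{MT}
showed that this factor is at least $1/\log 2\simeq 1.44$, and that it is equal
to $1/\log 2$ for $\beta<1/2$.

We ask how much adaptivity has to be added to two stages before their bound
gives way. To this end we let the algorithm perform, besides its two stages, a
limited number $b$ of sequential tests. For $p=N^{-\beta}$ we find the optimal
constant over the whole range of budgets, from the two-stage value down to the
entropy. The answer changes character at $\beta=1/2$. Below this value the bound
of \cite{MT} survives polynomially many extra tests. Above it, one well chosen
test saves a positive fraction of all the others, up to $1-\log 2\simeq 31\%$.
The precise statements are given in the next section.

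\section{Notation and results}
\label{results}

The items are $1,\dots,N$ and $\cD$ is the random set of defectives; the other
items are called {\sl zeros}. Logarithms are natural,
$h(x):=-x\log x-(1-x)\log(1-x)$, and
\[
q:=1-p,\qquad \ell:=|\log p|,\qquad T^*:=\frac{Np\ell}{(\log 2)^2}.
\]

An algorithm proceeds in rounds, each chosen as a function of the earlier
outcomes. It declares each round to be either a {\sl stage}, which contains any
number of pools, or an {\sl extra test}, which contains one. We call it a
{\sl $b$-algorithm} if, for every value of $\cD$, it identifies $\cD$ using at
most two stages and at most $b$ extra tests. The extra tests may come before,
between or after the stages. We denote by $\oT_b(N,p)$ the least mean number of
tests of a $b$-algorithm. Thus $\oT_0$ is the quantity studied in \cite{MT}.
Randomization does not lower $\oT_b$, because the random choices can be fixed to
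their best value.

We also consider ordinary three-stage algorithms whose middle stage never has
more than $b$ tests, and denote their optimal mean by $\oT^{\,\parallel}_b(N,p)$.
They are particular $b$-algorithms, hence $\oT_b\le\oT^{\,\parallel}_b\le\oT_0$.

Our first result gives the value of a single extra test.

\begin{theorem}
\label{teo:one}
Let $p=N^{-\beta}$ with $0<\beta<1$, and let $1\le b=o(\log N)$. Then
\begin{equation}
\lim_{N\to\infty}\frac{\oT_b(N,p)}{Np|\log p|}=
\begin{cases}
\dfrac{1}{(\log 2)^2} & \text{if } \beta\le \dfrac12,\\[3mm]
\dfrac{1}{2\beta(\log 2)^2} & \text{if } \dfrac12\le\beta\le\dfrac{1}{2\log 2}\simeq 0.721,\\[3mm]
\dfrac{1}{\log 2} & \text{if } \beta\ge\dfrac{1}{2\log 2}.
\end{cases}
\end{equation}
The same holds for $\oT^{\,\parallel}_b$.
\end{theorem}

Nothing more is gained until $b$ is of order $\log N$. To describe what happens
from there on, set
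\begin{equation}
\Phi(s):=\frac{\min\{1,\max\{\log 2,\,s\}\}}{(\log 2)^2},\qquad s\in[-\infty,\infty].
\end{equation}
The two extreme values of $\Phi$ are the entropy constant and the two-stage
constant. For $\tau\ge0$ let
\begin{equation}
\label{sigma}
\sigma_j:=\frac{1-\beta}{\beta}+\frac{2\beta-1-\tau/j}{(j+1)\beta}\quad(j=1,2,\dots),
\qquad \sigma(\beta,\tau):=\sup_{j\ge1}\sigma_j .
\end{equation}

\begin{theorem}
\label{teo:log}
Let $p=N^{-\beta}$ with $0<\beta<1$. If $b\ge1$ and
$b/\log_2N\to\tau\in[0,\infty)$, then
\begin{equation}
\lim_{N\to\infty}\frac{\oT_b(N,p)}{Np|\log p|}=\Phi\bigl(\sigma(\beta,\tau)\bigr).
\end{equation}
\end{theorem}

For $\beta\le1/2$ we have $\sigma=(1-\beta)/\beta\ge1$. For $\beta>1/2$ we have
\begin{equation}
\label{sigmarange}
\frac{1-\beta}{\beta}<\sigma(\beta,\tau)\le\sigma(\beta,0)=\frac1{2\beta}<1,
\end{equation}
and the supremum in \eqref{sigma} is attained at $j$ when
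$j-1\le\tau/(\beta-\frac12)\le j$. In this case $\sigma$ is a piecewise linear
function of $\tau$ which decreases to $(1-\beta)/\beta$.

For larger budgets we do not need $p$ to be a power of $N$.

\begin{theorem}
\label{teo:large}
Consider a sequence of triples $(N,p,b)$ such that $p\to0$, $Np/\ell\to\infty$,
$b/\ell\to\infty$ and $\log(Np/b)/\ell\to s\in[-\infty,\infty]$. Then
\begin{equation}
\lim\frac{\oT_b(N,p)}{Np|\log p|}=\lim\frac{\oT^{\,\parallel}_b(N,p)}{Np|\log p|}=\Phi(s).
\end{equation}
\end{theorem}

Thus, for $\beta<1/2$, the constant keeps its two-stage value up to $b=Np^2$. It
then decreases linearly in $\log b$, and it meets the entropy at
$b=Np^{1+\log2}$. By a diagonal argument, Theorem \ref{teo:large} also covers
$b=\lceil Np^{1+s}\rceil$ in the limit $p\to0$ taken after $N\to\infty$, which is
the case $\beta=0$ of \cite{MT}. For $p=N^{-\beta}$, Theorem \ref{teo:log} shows
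that some budget $b=O(\log N)$ reaches the entropy if and only if
$\beta>1/(1+\log2)\simeq0.591$.

\begin{remark}
\label{rem:time}
In each of the three theorems the limit is approached, within any fixed
$\varepsilon>0$, by a randomized algorithm which is always correct, places its
extra tests between the two stages, and uses $O(N\ell)$ elementary operations.
\end{remark}

\begin{remark}
When $0<\tau<\infty$ our algorithm performs its extra tests sequentially. In this
window Theorem \ref{teo:log} gives only a lower bound on $\oT^{\,\parallel}_b$,
whose asymptotics we do not determine in general.
\end{remark}

The following picture is a guide to \eqref{sigma} and to the proofs. A good first
stage with $cT^*$ pools, $\log2<c<1$, leaves about $Np^c$ items which belong to
no negative pool. Its outcomes nevertheless single out a list of $O(Np)$ items
which contains nearly all the defectives. The other uncleared items behave like
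a fresh population: when $Np^{1+c}\ll1$, they include $j$ defectives with
probability about $(Np^{1+c})^j$. If $j=0$, one test clears them all. If $j\ge1$,
then $b$ tests reduce their number by a factor of about $2^{b/j}$, and the rest
must be tested one by one. The contribution of this event to the mean is
\begin{equation}
\label{balance}
Np^c\,(Np^{1+c})^j\,2^{-b/j}=Np\cdot N^{(j+1)\beta(\sigma_j-c)+o(1)} .
\end{equation}
Under the hypotheses of Theorem \ref{teo:log}, the identity \eqref{balance} holds
for all fixed $c$ and $j$, as one checks by comparing exponents. It shows that
these rare events are affordable when $c>\sigma$ and are not when $c<\sigma$.

To our knowledge, sharp constants for identification with certainty were known
only at the two ends of this range. The two-stage end is the result of
\cite{MT}, which sharpened bounds of Berger and Levenshtein \cite{Berger}. At the
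other end, the entropy bound can be approached sequentially \cite{Hwang}, and
Damaschke and Muhammad \cite{DM} approach it with randomized strategies having a
bounded number of unrestricted stages. The problem is different if a vanishing
probability of error is tolerated. Then two stages reach the entropy
\cite{Scarlett,CGHL}, and Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick
\cite{CGHL} proved that, with $N^{1-\beta}$ defectives, the threshold for one
stage is $\max\{\log2,(1-\beta)/\beta\}\,T^*$. Theorem \ref{teo:large} gives this
same number when $\beta>1/2$ and $\log N\ll b=N^{o(1)}$. McMorrow and Scarlett
\cite{MS} study one-stage recovery with one-sided errors, again with high
probability. Such results do not control the rare events in \eqref{balance},
which are responsible for Theorems \ref{teo:one} and \ref{teo:log}.

Several of our tools are borrowed. The correlation bound for the first stage is
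that of \cite{MT}, in the form obtained through Jensen's inequality in
\cite{Aldridge,CGHL}. The factor $2^{-b/j}$, and the observation that unlikely
numbers of defectives can dominate the mean, appear for two-stage algorithms in
the work of Knill \cite{Knill}; see also \cite{Berger}. Checking a tentative
answer by pooling all the other items is a standard device. Our first stage and
its decoder are adapted from the spatially coupled scheme of \cite{CGHL}. What we
add to that scheme is a bound with the right exponent on the probability of
missing $j$ defectives. It comes from running the scheme on blocks so small that
the few errors of the decoder cannot propagate.

The paper is organized as follows. Section \ref{lower} contains the lower bounds.
In Section \ref{first} we construct the first stage. In Section \ref{upper} we add
the extra tests and complete the proofs of Theorems
\ref{teo:one}--\ref{teo:large}.

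\section{Lower bounds on $\oT_b(N,p)$}
\label{lower}

This section is devoted to the following bounds.

\begin{theorem}
\label{teo:lower}
(a) For all $N$, all $b\ge0$ and all $p\le1/4$,
\begin{equation}
\oT_b(N,p)\ge T^*-Np-b/p .
\end{equation}
(b) If $p\to0$, $b\ge1$ and $\log(Np/b)/\ell\to s$, then
$\liminf\oT_b/(Np\ell)\ge\Phi(s)$.\\
(c) Under the hypotheses of Theorem \ref{teo:log},
$\liminf\oT_b/(Np\ell)\ge\Phi(\sigma(\beta,\tau))$.
\end{theorem}

Fix a deterministic $b$-algorithm. By appending empty stages we may suppose that
every run has exactly two stages. Let $M$ and $M'$ be their sizes; both may be
random. At any moment, call {\sl survivors} the items which have not appeared in
a negative pool. Let $\cV_0$, $\cV_1$ and $\cV_2$ be the sets of survivors just
before the first stage, just after it, and just before the second stage. Then
$\cD\subseteq\cV_2\subseteq\cV_1\subseteq\cV_0$. We need three lemmas, which are
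proved at the end of the section.

\begin{lemma}
\label{lem:second}
In every run, $M'\ge|\cV_2|-|\cD|-b$.
\end{lemma}

\begin{lemma}
\label{lem:extra}
(a) Both $N-\E|\cV_0|$ and $\E|\cV_1|-\E|\cV_2|$ are at most $b/(ep)$.\\
(b) If $p\le1/2$, then for all integers $1\le j\le u\le1/p$,
\begin{equation}
\E|\cV_2|\ge\frac1{16}\,2^{-b/j}\left(\frac{up}{j}\right)^j\bigl(\E|\cV_1|-u\bigr).
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:first}
If $N':=N-b/(ep)$ is positive, then
\begin{equation}
\E|\cV_1|\ge N'\exp\left(-\frac{(\log2)^2\,\E M}{N'p}\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{teo:lower}]
Take an optimal algorithm and write $T=\oT_b(N,p)$. By Lemma \ref{lem:second},
\begin{equation}
\label{basic}
T\ge\E M\qquad\text{and}\qquad T\ge\E M+\E|\cV_2|-Np-b .
\end{equation}
The sequences of outcomes form a binary prefix code for $\cD$, so that
\begin{equation}
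\label{entropy}
T\ge Nh(p)/\log2\ge Np\ell/\log2 .
\end{equation}

(a) If $N'\le0$, then $b/p\ge eN>T^*$ and there is nothing to prove. Otherwise
put $z:=N'p/(\log2)^2$. The minimum over real $x$ of $x+N'e^{-x/z}$ is
$z(\ell+1+2\log\log2)\ge z\ell$. Hence \eqref{basic} and Lemmas
\ref{lem:extra}(a) and \ref{lem:first} give
\[
T\ge z\ell-Np-b-\frac b{ep}
=T^*-Np-\frac bp\left(\frac{p\ell}{e(\log2)^2}+p+\frac1e\right).
\]
The last bracket is increasing in $p$ and is less than $1$ at $p=1/4$.

(b) By \eqref{entropy} we may suppose $s>\log2$. Then $b=o(Np)$ and $N'\sim N$.
We may also suppose $T\le3Np\ell$, since $\Phi<3$. From \eqref{basic} and Lemma
\ref{lem:extra}(a) we get $\E|\cV_1|\le4Np\ell+2b/p$. Lemma \ref{lem:first} then
yields
\[
T\ge\E M\ge\frac{N'p}{(\log2)^2}\,\log\frac{N'}{4Np\ell+2b/p}
=\bigl(\min\{1,s\}+o(1)\bigr)T^* .
\]

(c) For $\beta\le1/2$ this follows from (b) with $s=(1-\beta)/\beta$. Let
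$\beta>1/2$. In view of \eqref{entropy} it is enough to rule out that
$T\le c_1T^*$ for infinitely many $N$, where $c_1<\sigma$ is a constant. By
\eqref{sigmarange} we can choose $c$ and $j$ such that
\[
\max\{c_1,(1-\beta)/\beta\}<c<\sigma_j<1 .
\]
Put $u:=\lfloor Np^c\rfloor$, so that $u\to\infty$ and $up\to0$. Since $N'\sim N$,
Lemma \ref{lem:first} gives $\E|\cV_1|\ge Np^{c_1+o(1)}\ge2u$ along the
subsequence. By Lemma \ref{lem:extra}(b) and \eqref{balance},
\[
\E|\cV_2|\ge Np\cdot N^{(j+1)\beta(\sigma_j-c)+o(1)} .
\]
This contradicts \eqref{basic}, according to which $\E|\cV_2|=O(Np\ell)$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:second}}

Fix the history of the run up to the start of the second stage. It determines
$\cV_2$ and $M'$. Let $S$ be the set of items which are the only element of
$\cV_2$ in some positive pool of this history. Clearly $S\subseteq\cD$. For
$i\in\cV_2\setminus S$, the two inputs $\cV_2$ and $\cV_2\setminus\{i\}$ both
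produce the history. The algorithm has to distinguish them, so its run on the
input $\cV_2$ must later test a pool whose intersection with $\cV_2$ is $\{i\}$.
That run has at most $M'+b$ tests left. Therefore
$M'+b\ge|\cV_2|-|S|\ge|\cV_2|-|\cD|$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:extra}}

The Harris--FKG inequality \cite{Harris,FKG} states that $\E[fg]\ge\E f\,\E g$
for increasing functions $f,g$ of independent binary variables. Consider any
history $H$ of the algorithm, with set of survivors $\cV$. It occurs if and only
if $\cD\subseteq\cV$ and $\cD$ meets each of its positive pools, and the second
condition is increasing. Consequently, for every increasing function $f$ on the
subsets of $\cV$,
\begin{equation}
\label{domination}
\E[f(\cD)\mid H]\ge\E f(\cD'),
\end{equation}
where $\cD'$ contains each element of $\cV$ independently with probability $p$.

(a) By \eqref{domination}, a pool which contains $d$ survivors is negative with
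conditional probability at most $q^d$. An extra test therefore removes on average
at most $\max_d de^{-pd}\le1/(ep)$ survivors, whatever the past. The claim follows
by summing over the at most $b$ extra tests.

(b) Condition on the history $H$ up to the end of the first stage, and suppose
that $v:=|\cV_1|\ge u$. The set $\cV_2$ can now take at most $2^b$ values. Put
$\theta:=2^{-(b+1)/j}$ and call such a value {\sl small} if its size is at most
$\theta v$. Let $F$ be the family of subsets of $\cV_1$ which are contained in no
small value. It is an increasing family, and $\cD\in F$ implies
$|\cV_2|>\theta v$.

Given $|\cD'|=i\ge j$, the set $\cD'$ lies inside a prescribed small value with
probability at most $\theta^i\le2^{-b-1}$. It therefore belongs to $F$ with
probability at least $1/2$. Moreover
\[
\Prob(|\cD'|\ge j)\ge\binom uj p^jq^{u}\ge\frac14\left(\frac{up}j\right)^j,
\]
because $q^{1/p}\ge1/4$. By \eqref{domination},
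$\E[\,|\cV_2|\mid H]\ge\frac18\theta v(up/j)^j$. We conclude by averaging over
$H$, since $\theta\ge\frac122^{-b/j}$ and the histories with $v<u$ contribute at
most $u$ to $\E|\cV_1|$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:first}}

We use the inequality
\begin{equation}
\label{loglog}
\log x\,\log(1-x)\le(\log2)^2,\qquad 0<x<1 .
\end{equation}
Its left side is symmetric about $1/2$, and its derivative has the sign of
$(1-x)\log(1-x)-x\log x$. This last function is concave on $[0,1/2]$ and vanishes
at both ends, so it is nonnegative there, and \eqref{loglog} follows.

Condition on the history $H$ before the first stage, which determines $\cV_0$ and
the $M$ pools. Put $v:=|\cV_0|$ and let $d_a$ be the number of survivors in pool
$a$; pools with $d_a=0$ can be ignored. Let $P_i$ be the probability that $\cD'$
meets all the pools of the stage which contain $i\in\cV_0$. By Harris--FKG,
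$P_i\ge\prod_{a\ni i}(1-q^{d_a})$. Applying \eqref{loglog} with $x=q^{d_a}$, and
using $|\log q|\ge p$, we get
\[
\sum_{i\in\cV_0}|\log P_i|\le\sum_a d_a\,|\log(1-q^{d_a})|\le\frac{(\log2)^2M}{p}.
\]
Since $|\cV_1|$ is an increasing function of $\cD$, \eqref{domination} and
Jensen's inequality give
\[
\E[\,|\cV_1|\mid H]\ge\sum_{i\in\cV_0}P_i\ge v\exp\left(-\frac{(\log2)^2M}{vp}\right).
\]
The right side, taken to be $0$ at $v=0$, is nondecreasing in $v$. It is also
jointly convex in $(v,M)$, being of the form $v\varphi(M/v)$ with $\varphi$
convex. A second use of Jensen's inequality finishes the proof, because
$\E v\ge N'$ by Lemma \ref{lem:extra}(a). \hfill\IEEEQED

\section{A first stage via spatially coupled random pools}
\label{first}

In this section and the next we work along a sequence with $p\to0$ and
$Np/\ell\to\infty$, and inequalities are meant to hold far enough along it. A
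quantity is {\sl negligible} if it is $o(p^A)$ for every fixed $A$. The population
will be cut into blocks of $n$ items. Here we treat one block, and $\cD$ denotes
its defectives.

\begin{theorem}
\label{teo:block}
Fix $\log2<c<c_1$. There is a block size $n=o(N)$ with $np\to\infty$, and a random
design on $n$ items with at most $c_1np\ell/(\log2)^2$ pools, with the following
property. From the outcomes one computes, in $O(n\ell)$ operations, a set $\cC$
which always contains all the survivors and a list $\cL\subseteq\cC$ such that:\\
(a) for every fixed $j\ge1$, $\ \Prob(|\cD\setminus\cL|\ge j)\le p^{cj}$;\\
(b) except with negligible probability, $|\cL|\le3np$ and $|\cC|\le3np+np^c$.\\
The probabilities refer to both the design and the defectives.
\end{theorem}

{\sl Parameters.} Fix $c_0\in(c,c_1)$. For an integer $w$ and $0\le t<w$ put
$y_t:=2^{-t/w}$ and $\rho_t:=1-1/(2y_t)\in(0,1/2]$. By Fatou's lemma,
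\[
\liminf_{w\to\infty}\frac1w\sum_{t=0}^{w-1}y_t|\log\rho_t|
\ge\int_0^12^{-x}\,|\log(1-2^{x-1})|\,dx
=\frac1{\log2}\int_{1/2}^1\log\frac{y}{y-1/2}\,dy=1 .
\]
As $c_0>\log2$, we can fix $w$ and then $\eta\in(0,1/6)$ so that
\begin{equation}
\label{chooseeta}
\frac{c_0}{w\log2}\sum_{t=0}^{w-1}(y_t-3\eta)\,|\log\rho_t|>1 .
\end{equation}
We also fix $\xi\in(0,1/4)$ and an integer $G$ such that
\begin{equation}
\label{choosexi}
c_0\bigl[(1-2\xi)\log2-h(2\xi)\bigr]>c\log2,\qquad c_0(G+w-1)<c_1G .
\end{equation}
The remaining parameters grow along the sequence:
\[
k:=\bigl\lfloor\min\{\ell^2,\sqrt{Np\ell}\}\bigr\rfloor,\quad
n:=G\Bigl\lceil\frac kp\Bigr\rceil,\quad
B:=\Bigl\lceil\frac{wk}{\log2}\Bigr\rceil,\quad
R:=\Bigl\lceil\frac{c_0\ell}{w\log2}\Bigr\rceil,\quad L:=wR .
\]
Note that $k/\ell\to\infty$, $n=o(N)$ and $np\sim Gk=O(\ell^2)$.

{\sl The design.} Divide the block into equal {\sl cells} numbered $1,\dots,G$. Add
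auxiliary cells numbered $2-w,\dots,0$ and $G+1,\dots,G+w-1$, each made of $k$
{\sl dummies}. Dummies are not items. They only serve to give the same load to all
pools, and the decoder treats them as known defectives.

The pools are arranged in {\sl banks} numbered $1,\dots,G+w-1$. Each bank consists
of $R$ {\sl layers} of $B$ pools. Bank $f$ is fed by the cells $f-w+1,\dots,f$:
each item or dummy of these cells is placed in one uniformly chosen pool of each
layer of the bank, all choices being independent. Every item thus lies in $L$
pools. By \eqref{choosexi}, the total number of pools $(G+w-1)RB$ is at most
$c_1np\ell/(\log2)^2$. For an item of cell $m$ and $0\le t<w$, we call bank
$m+w-1-t$ its {\sl $t$-th bank}. Exactly $t$ of the cells which feed this bank
precede cell $m$.

{\sl The decoder.} A pool is {\sl marked} if it is positive or holds a dummy. Let
$\cC$ be the set of items all of whose pools are marked. We go through the cells
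$m=1,\dots,G$ in this order. For an item $i$ of cell $m$, let $\hat\nu_t(i)$ be
the number of its pools in its $t$-th bank which hold neither a dummy nor an
accepted item from a cell preceding $m$. We {\sl accept} $i$ if
\[
i\in\cC\qquad\text{and}\qquad\hat\nu_t(i)\ge(y_t-2\eta)R\quad\text{for all }0\le t<w .
\]
Let $\cA$ be the set of all accepted items. The list $\cL$ consists of $\cA$ and of
those items of $\cC$ which have at least $\xi L$ pools holding neither a dummy nor
an item of $\cA$. If one keeps a flag for each pool, each item is handled in $O(L)$
operations.

The analysis rests on two lemmas. Put $\delta:=(\ell/k)^{1/4}$, which tends to
$0$, and $J:=\lceil(\log k)^{1/4}\rceil$, which tends to infinity.

\begin{lemma}
\label{lem:regular}
There is a constant $K$ such that, except with negligible probability:\\
(i) each of the cells $1,\dots,G$ has between $(1-\delta)k$ and $(1+\delta)k$
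defectives;\\
(ii) in every layer of every bank and for every $0\le t\le w$, the fraction of
pools which hold no defective and no dummy from the first $t$ cells feeding the
bank is within $K\delta$ of $2^{-t/w}$;\\
(iii) any two distinct items share at most $L/\sqrt{\log k}$ pools.
\end{lemma}

\begin{lemma}
\label{lem:errors}
Except with negligible probability, $\cA$ and $\cD$ differ in fewer than $J$ items.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{teo:block}]
Suppose that the conclusions of both lemmas hold. By (iii), each item has at most
$JL/\sqrt{\log k}<\xi L$ pools which hold another item on which $\cA$ and $\cD$
disagree. This has two consequences.

First, no zero is added to $\cA$ in the last step of the decoder. Indeed, if a
pool of a zero in $\cC$ holds neither a dummy nor an accepted item, then it is
marked because of an item of $\cD\setminus\cA$. Hence $|\cL|\le|\cD|+J\le3np$.

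Second, let $i\in\cD\setminus\cL$. Since $i\in\cC$, more than $(1-\xi)L$ of its
pools hold a dummy or an accepted item, and fewer than $\xi L$ of them hold an
accepted zero. So at least $(1-2\xi)L$ of its pools hold a dummy or an accepted
defective. Call a set $S$ of $j$ defectives {\sl hidden} if all but at most
$2\xi jL$ of its $jL$ placements fall in pools which hold a dummy or a defective
outside $S$. We have shown that every $j$-subset of $\cD\setminus\cL$ is hidden.

Now condition on a value of $\cD$ which satisfies (i), fix $S\subseteq\cD$ of size
$j$, and reveal the placements of the dummies and of $\cD\setminus S$. Unless (ii)
fails, these occupy a fraction at most $1/2+K\delta$ of each layer. There are at
most $e^{h(2\xi)jL}$ choices for the exceptional placements of $S$. Therefore
\[
\Prob(\text{(ii) holds and $S$ is hidden})
\le e^{h(2\xi)jL}\left(\tfrac12+K\delta\right)^{(1-2\xi)jL}\le p^{c'j}
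\]
for a constant $c'>c$, by \eqref{choosexi} and $L\ge c_0\ell/\log2$. The number of
sets $S$ is $O(\ell^{2j})$, and (a) follows.

It remains to bound $|\cC|$. Reveal the placements of all defectives and dummies,
and suppose that (i) and (ii) hold. The zeros then belong to $\cC$ independently,
each with probability at most $(1/2+K\delta)^L=o(p^c)$. A binomial variable $X$
satisfies $\Prob(X\ge x)\le(e\,\E X/x)^x$. With $x=k+np^c$ this is at most $2^{-k}$,
which is negligible. Outside this event $|\cC|\le|\cD|+k+np^c\le3np+np^c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:regular}]
We have $\delta^2k/\ell=\sqrt{k/\ell}\to\infty$, so $e^{-\Omega(\delta^2k)}$ is
negligible. Statement (i) is thus the Chernoff bound.

Condition on $\cD$ satisfying (i). The fraction in (ii) is a function of
$d=tk(1+O(\delta))$ independent placements, each of which can change it by at most
$1/B$. Its mean is $(1-1/B)^d=2^{-t/w}+O(\delta)$. For $t=0$ it equals $1$. For
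$t\ge1$, by the bounded differences inequality \cite{McDiarmid}, it deviates from
its mean by more than $\delta$ with probability at most
$2\exp(-2\delta^2B^2/d)=e^{-\Omega(\delta^2k)}$. There are $O(\ell)$ such fractions,
which proves (ii).

Two items have at most $L$ layers in common, and in each of them they meet with
probability $1/B\le1/k$, independently. They violate (iii) with probability at most
$2^Lk^{-L/\sqrt{\log k}}=\exp(-L(\sqrt{\log k}-\log2))$. This is negligible because
$L\ge\ell$, and there are fewer than $p^{-3}$ pairs.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:errors}]
We compare the decoder with one which knows the defectives of the earlier cells.
Say that a pool is {\sl open} for cell $m$ if it holds no defective and no dummy
from a cell preceding $m$. For an item $i$ of cell $m$, let $\nu_t(i)$ be the
number of its pools in its $t$-th bank which are open for cell $m$. A defective $i$
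is {\sl bad} if $\nu_t(i)<(y_t-\eta)R$ for some $t$. A zero $i$ is {\sl bad} if
$i\in\cC$ and $\nu_t(i)\ge(y_t-3\eta)R$ for all $t$.

We first show that bad items are few. Condition on $\cD$ satisfying (i). Reveal the
placements of the dummies, then those of the defectives cell by cell, and finally
those of the zeros.

When we reach the defectives of cell $m$, the pools which are open for this cell
are known. Unless (ii) fails, they form a fraction $y_t+O(\delta)$ of each layer of
the $t$-th bank. Thus $\nu_t(i)$ is a sum of $R$ independent Bernoulli variables
with means $y_t+O(\delta)$. By Hoeffding's inequality the defectives of the cell
are bad independently, each with probability at most $we^{-\eta^2R}$.

When we reach the zeros, it is known whether (ii) holds; suppose that it does. The
unmarked pools form a fraction $1/2+O(\delta)$ of each layer, and all of them are
open. So a pool of a zero in its $t$-th bank, given that it is open, is marked with
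probability $\rho_t+O(\delta)$, independently over the layers. Conditioning on which
of its pools are open, we see that a zero is bad with probability at most
\[
\prod_{t=0}^{w-1}\bigl(\rho_t+O(\delta)\bigr)^{(y_t-3\eta)R},
\]
independently of the other zeros.

By \eqref{chooseeta} there is a constant $\kappa>0$ such that these two bounds are
at most $p^\kappa$ and $p^{1+\kappa}$ respectively. Summing over all sets of $J$
items, the probability that (ii) holds and that at least $J$ items are bad is at
most
\[
\bigl(|\cD|\,p^\kappa+np^{1+\kappa}\bigr)^J\le p^{\kappa J/2}.
\]
This is negligible because $J\to\infty$.

Suppose now that fewer than $J$ items are bad and that (iii) holds. We show by
induction on $m$ that every misclassified item is bad. Let $i$ belong to cell $m$.
A pool which is counted in just one of $\nu_t(i)$ and $\hat\nu_t(i)$ holds a
misclassified item of an earlier cell, and by the induction hypothesis there are
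fewer than $J$ of those. Hence
\[
|\hat\nu_t(i)-\nu_t(i)|\le JL/\sqrt{\log k}\le\eta R .
\]
It follows that a defective which is not bad is accepted, and that an accepted zero
is bad. This completes the induction and the proof.
\end{IEEEproof}

\section{Upper bounds on $\oT_b(N,p)$}
\label{upper}

All our algorithms have the same frame. Fix $\log2<c<c_1$ and cut the population
into $g:=\lceil N/n\rceil$ blocks. The last block is completed with fictitious
items, whose states the algorithm draws itself and includes in the outcomes. We
have $gn\sim N$ and $g\le Np$. The first stage applies Theorem \ref{teo:block}
independently to each block. From now on $\cC$ and $\cL$ denote the unions over all
blocks, and $\cW:=\cC\setminus\cL$. The extra tests are made on subsets of $\cW$.
Let $\cW'$ be the set of items of $\cW$ which lie in no negative extra test. The
second stage tests each item of $\cL\cup\cW'$ individually.

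Every other item has been in a negative pool, so the answer is always correct. By
Theorem \ref{teo:block}(b), $\E|\cL|=O(Np)$ and $\E|\cC|=O(Np+Np^c)$. If the number
of extra tests actually used is $o(T^*)$, the mean cost is therefore at most
\begin{equation}
\label{cost}
(c_1+o(1))\,T^*+\E|\cW'| .
\end{equation}

Taking $c=1$, no extra test at all, and $c_1$ arbitrarily close to $1$, we obtain
\begin{equation}
\label{twostage}
\oT_0(N,p)\le(1+o(1))\,T^* .
\end{equation}
For $\beta<1/2$ this is the upper bound of \cite{MT}. For $1/2\le\beta<1$ it is the
version in mean of known high-probability results on designs with nearly constant
numbers of tests per item \cite{JAS}.

Let $Y$ be the number of defectives of $\cW$ in a given collection of $g'$ blocks.
If $Y\ge j$, we can write $j=j_1+\dots+j_{g'}$ in such a way that the list of the
$r$-th block misses at least $j_r$ defectives. There are at most $g'^{\,j}$ such
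decompositions, and the blocks are independent. Theorem \ref{teo:block}(a) thus
gives, for every fixed $j$,
\begin{equation}
\label{tail}
\Prob(Y\ge j)\le(g'p^c)^j .
\end{equation}

\subsection{Budgets $b=O(\log N)$ via sequential search}

We need one procedure which nearly achieves the factor $2^{-b/j}$ of Lemma
\ref{lem:extra}(b) for all $j$ at once.

\begin{lemma}
\label{lem:search}
For all integers $a,b\ge1$ there is a procedure with at most $b$ sequential tests,
which does not know $j:=|\cD\cap\cW|$, such that $\cW'=\emptyset$ if $j=0$ and
otherwise
\begin{equation}
|\cW'|\le j\left(1+2^a\,|\cW|\,2^{-\frac a{a+1}\frac bj}\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{teo:log}]
The lower bound is Theorem \ref{teo:lower}(c). For $\beta\le1/2$ the upper bound is
\eqref{twostage}. Let $\beta>1/2$ and choose $\max\{\log2,\sigma\}<c<c_1<1$. By
\eqref{sigmarange}, $Np^{1+c}=N^{-\zeta}$ with $\zeta>0$. Fix an integer
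$j_0>1/\zeta$ and an integer $a$ such that $\tau/(a+1)<\beta(c-\sigma)$. We apply
Lemma \ref{lem:search} to $\cW$.

Let $Y=|\cD\cap\cW|$. By \eqref{tail}, $\Prob(Y\ge j)\le(Np^{1+c})^j$ for
$j\le j_0$. In particular the event $Y\ge j_0$ contributes $o(1)$ to $\E|\cW'|$.
Since $N$ is a power of $1/p$, Theorem \ref{teo:block}(b) shows that the event
$|\cW|>2Np^c$ also contributes $o(1)$. Hence
\[
\E|\cW'|\le O(1)+\sum_{j=1}^{j_0-1}j\,2^{a+1}\,Np^c\,(Np^{1+c})^j\,2^{-b/j}\,2^{b/(a+1)} .
\]
By \eqref{balance}, each term of the sum is at most
\[
Np\cdot N^{-(j+1)\beta(c-\sigma)+\tau/(a+1)+o(1)}=o(Np).
\]
Thus the cost \eqref{cost} is $(c_1+o(1))T^*$, and $c_1$ can be taken arbitrarily
close to $\max\{\log2,\sigma\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{teo:one}]
The statement on $\oT_b$ is the case $\tau=0$ of Theorem \ref{teo:log}. For $b=1$ the
algorithm above has three stages, the middle one being the single pool $\cW$. The
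statement on $\oT^{\,\parallel}_b$ follows from
$\oT_b\le\oT^{\,\parallel}_b\le\oT^{\,\parallel}_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:search}]
Test $\cW$, and stop if it is negative. Otherwise we maintain a family of disjoint
{\sl parts}, each known to contain a defective, such that every item of $\cW$ outside
them has been in a negative test. Initially $\cW$ is the only part.

A {\sl sweep} treats each part as follows. Cut it into $2^a$ pieces, possibly empty,
whose sizes differ by at most one. Find a positive piece by binary search, with at
most $a$ tests, and set it aside. Test the union of the remaining pieces, and repeat
the search on them until this test is negative. The pieces set aside are the new
parts.

Each new part costs at most $a+1$ tests, and there are at most $j$ of them. We
perform sweeps until the budget is exhausted. The number $r$ of completed sweeps
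satisfies
\[
r\ge\left\lfloor\frac{b-1}{j(a+1)}\right\rfloor\ge\frac b{j(a+1)}-1 .
\]
The set $\cW'$ is contained in the union of the parts left by the last completed
sweep. There are at most $j$ of them, each of size at most
$\lceil|\cW|2^{-ar}\rceil$.
\end{IEEEproof}

\subsection{Budgets $b\gg|\log p|$ via a small middle stage}

\begin{IEEEproof}[Proof of Theorem \ref{teo:large}]
The lower bound is Theorem \ref{teo:lower}(b). For $s\ge1$ the upper bound is
\eqref{twostage}. Let $s<1$ and choose $\max\{\log2,s\}<s'<c<c_1<1$. Collect the
blocks into at most $1+Np^{1+s'}$ groups, each of at most $\lceil p^{-s'}\rceil$
blocks. Fix an integer $j_0\ge2/(c-s')$. By \eqref{tail}, the part of $\cW$ in a
given group contains $j_0$ or more defectives with probability at most
$(2p^{c-s'})^{j_0}\le p$.

For each group we test, in parallel, $\lceil2^{j_0}\ell\rceil$ independent and
uniformly random subsets of its part of $\cW$. The size of this middle stage is
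$O(\ell+\ell Np^{1+s'})$ in every run. This is $o(T^*)$. It is also $o(b)$, because
$b/\ell\to\infty$ and $s'>s$.

If the part of $\cW$ in a group has fewer than $j_0$ defectives, each of these tests
clears a given zero of that part with probability at least $2^{-j_0}$. The zero then
remains in $\cW'$ with probability at most $e^{-\ell}=p$. So an item can belong to
$\cW'$ in three ways: it is defective, or its group has too many defectives in
$\cW$, or it escapes all the tests. Each has probability at most $p$, and therefore
$\E|\cW'|=O(Np)$. By \eqref{cost}, $\oT^{\,\parallel}_b\le(c_1+o(1))T^*$, and $c_1$
can be taken arbitrarily close to $\max\{\log2,s\}$.
\end{IEEEproof}

In both algorithms each item takes part in $O(\ell)$ extra tests. Together with
Theorem \ref{teo:block}, this gives the operation count of Remark \ref{rem:time}.

\begin{thebibliography}{99}

\bibitem{Dorfman}
R.~Dorfman, ``The detection of defective members of large populations,''
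\emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.

\bibitem{AJS}
M.~Aldridge, O.~Johnson and J.~Scarlett, ``Group testing: an information theory
perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, pp.~196--392, 2019.

\bibitem{Hwang}
F.~K. Hwang, ``A method for detecting all defective members in a population by
group testing,'' \emph{J. Amer. Statist. Assoc.}, vol.~67, pp.~605--608, 1972.

\bibitem{Berger}
T.~Berger and V.~I. Levenshtein, ``Asymptotic efficiency of two-stage disjunctive
testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~1741--1749, 2002.

\bibitem{MT}
M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: optimal two-stage
algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~1736--1745, 2011;
arXiv:0706.3104.

\bibitem{DM}
P.~Damaschke and A.~S. Muhammad, ``Randomized group testing both query-optimal and
minimal adaptive,'' in \emph{Proc. SOFSEM}, 2012.

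\bibitem{Scarlett}
J.~Scarlett, ``Noisy adaptive group testing: bounds and algorithms,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1803.05099.

\bibitem{CGHL}
A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth and P.~Loick, ``Optimal group
testing,'' \emph{Combin. Probab. Comput.}, vol.~30, 2021; arXiv:1911.02287.

\bibitem{MS}
D.~McMorrow and J.~Scarlett, ``Optimal non-adaptive group testing with one-sided
error guarantees,'' arXiv:2506.10374, 2025.

\bibitem{Aldridge}
M.~Aldridge, ``Conservative two-stage group testing in the linear regime,''
arXiv:2005.06617, 2020.

\bibitem{Knill}
E.~Knill, ``Lower bounds for identifying subset members with subset queries,'' in
\emph{Proc. 6th ACM-SIAM Symp. Discrete Algorithms}, 1995, pp.~369--377.

\bibitem{Harris}
T.~E. Harris, ``A lower bound for the critical probability in a certain percolation
process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, pp.~13--20, 1960.

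\bibitem{FKG}
C.~M. Fortuin, P.~W. Kasteleyn and J.~Ginibre, ``Correlation inequalities on some
partially ordered sets,'' \emph{Comm. Math. Phys.}, vol.~22, pp.~89--103, 1971.

\bibitem{McDiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in
Combinatorics}, Cambridge University Press, 1989, pp.~148--188.

\bibitem{JAS}
O.~Johnson, M.~Aldridge and J.~Scarlett, ``Performance of group testing algorithms
with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65,
pp.~707--723, 2019.

\end{thebibliography}

\end{document}
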